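# On identifying constrained control problems of one-dimensional diffusions from their optimal thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a control problem can be read from its optimal thresholds. A one-dimensional diffusion can be pushed down, at a proportional price, at Poisson times. Its drift, its volatility and the marginal running cost are all unknown. We assume natural boundaries, continuously differentiable volatility and cost, standard growth conditions, and thresholds characterized by the usual optimality equation. Suppose that the price at which a single state $y$ is the threshold is known for discount rates and Poisson rates in an arbitrarily small open set. If the cost is not affine above $y$, this determines the model up to an explicit two-parameter family of transformations and a relabelling of the states below $y$. Two further thresholds above $y$ remove the two parameters, whereas one need not. The singular limit and the ergodic limit each lose information. Under shape and non-degeneracy conditions, the singular thresholds together with the ergodic thresholds and values recover it.

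*2020 Mathematics Subject Classification:* 49N45, 93E20, 60J60, 34A55

## 1. Introduction

This paper deals with an inverse question for problems in which a one-dimensional diffusion is pushed downwards, at a price $\gamma$ per unit, in order to reduce a running cost. There are two versions:

- (A) the singular problem, in which one may act at any time;
- (B) the constrained problem, in which one may act only when an independent Poisson process of rate $\lambda$ jumps.

Each can be posed with a discount rate $r$ or with an ergodic criterion, and under standard assumptions the optimal policy is given by a threshold. Lempa and Saarinen [14] arranged the four problems in a diagram. It starts from the discounted constrained problem and reaches the others by letting $\lambda\to\infty$ and, for recurrent diffusions, $r\to0$. We ask what these limits forget. How much of the model do the thresholds at the start of the diagram determine, and can the arrows be reversed?

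The closest earlier work is on inverse optimal stopping. Alfonsi and Jourdain [1], Ekström and Hobson [6] and Hobson and Klimmek [7] construct a diffusion from the values of stopping problems with known payoffs. Klimmek [8] relates this construction to thresholds and indifference indices. Kruse and Strack [10] take the diffusion as known and construct payoffs that make a given rule optimal. In other settings, varying a rate is used to identify rewards under known dynamics [5], and to identify the coefficients of an uncontrolled diffusion from exit profiles [15]. We know of no earlier result in which thresholds alone identify the drift, the volatility and the cost at once.

Our main result is of this kind. Fix a state $y$ above which the cost is not affine, and record the price at which $y$ is the threshold, for $(r,\lambda)$ in a small open set. Within the class of Assumption 1, Proposition 1 describes all models that produce the same record. They differ by a Möbius transformation of the speed measure and a relabelling of the states below $y$. When thresholds are unique, two more thresholds above $y$ then determine the drift, the volatility and the marginal cost at every state above $y$ (Proposition 2). Neither of the two arrows leaving the discounted constrained problem can be reversed alone. Under the conditions of Proposition 3, they can be reversed together.

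These are uniqueness results for exact data, and they require the price to vary. We claim nothing about stability, or about data collected at one fixed price.

Section 2 recalls the facts we need on diffusions and strings, and Section 3 sets up the control problems. The results are proved in Section 4. Section 5 gives two examples, the second of which shows that two states do not suffice.

## 2. Underlying dynamics

Let $X$ be the diffusion on an open interval $I=(\ell,u)$ given by
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t ,$$
and suppose that both boundaries are natural. Its scale and speed densities are
$$S'(x)=\exp\Big(-\int^x\frac{2\mu}{\sigma^2}\Big),\qquad m'(x)=\frac{2}{\sigma^2(x)S'(x)},$$
and its generator is $\mathcal A=\frac{d}{dm}\frac{d}{dS}$. We may normalize $S'$ by any positive factor. We write $m(y,x)=\int_y^x m'$, which is negative for $x<y$.

The following facts can be found in [4, Chapter II]. For $p>0$, let $\psi_p$ and $\varphi_p$ be the increasing and decreasing fundamental solutions of $\mathcal Av=pv$. The hitting time $\tau_x$ of $x$ satisfies
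$$\mathbb E_z[e^{-p\tau_x}]=\frac{\psi_p(z)}{\psi_p(x)}\quad(z\le x),\qquad \mathbb E_z[e^{-p\tau_x}]=\frac{\varphi_p(z)}{\varphi_p(x)}\quad(z\ge x).\tag{1}$$
Since the boundaries are natural, $\psi_p(\ell+)=\varphi_p(u-)=0$ and
$$\Psi_p(x):=\int_\ell^x\psi_p\,dm=\frac{\psi_p'(x)}{pS'(x)},\qquad \Phi_p(x):=\int_x^u\varphi_p\,dm=-\frac{\varphi_p'(x)}{pS'(x)}.\tag{2}$$
Let $\mathcal L_1^p$ be the set of $f$ for which $R_pf(x)=\mathbb E_x\int_0^\infty e^{-pt}f(X_t)\,dt$ converges absolutely. With the constant $\omega_p=(\psi_p'\varphi_p-\psi_p\varphi_p')/S'$,
$$\omega_pR_pf(x)=\varphi_p(x)\int_\ell^x f\psi_p\,dm+\psi_p(x)\int_x^u f\varphi_p\,dm .\tag{3}$$

By a *string* on $[y,u)$ we mean a pair $(S,m)$ of $C^1$ functions with positive derivatives. Let $\chi_p$ solve $\frac{d}{dm}\frac{d}{dS}\chi=p\chi$ with $\chi(y)=1$ and $\chi'(y)=0$. The *characteristic function* of the string is $H(p)=\int_y^u\chi_p^{-2}\,dS$. It is analytic for $p>0$.

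**Theorem 1** (Krein's uniqueness theorem, see [9]). *Strings $(S,m)$ on $[y,u)$ and $(\tilde S,\tilde m)$ on $[\tilde y,\tilde u)$ have the same characteristic function if and only if there is an increasing $C^1$-diffeomorphism $T:[y,u)\to[\tilde y,\tilde u)$ with $(\tilde S\circ T)'=S'$ and $(\tilde m\circ T)'=m'$.*

Suppose that $v\not\equiv0$ solves the equation of the string and that $v(u-)=0$. Since $\chi_p\ge1$, such a solution is unique up to a factor. Integrating $(v/\chi_p)'$ over $[y,u)$ gives
$$H(p)=-v(y)S'(y)/v'(y).\tag{4}$$

## 3. The control problems

A *model* is a quadruple $\mathcal M=(I,\mu,\sigma,\pi)$, where $\pi$ is the running cost.

**Assumption 1.**

1. The drift $\mu$ is continuous, $\sigma>0$ and $\pi$ are continuously differentiable, and $\mu$ and $\sigma$ grow at most linearly.
2. Both boundaries are natural.
3. For some $r_0\ge0$, the functions $\mathrm{id}:x\mapsto x$ and $x\mapsto\int^x|\pi'|$ belong to $\mathcal L_1^p$ for all $p>r_0$.

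For a monotone or unimodal cost, the last condition on $\pi$ just says that $\pi\in\mathcal L_1^p$. The next assumption is needed only for the ergodic problems.

**Assumption 2.** The functions $1$, $\pi$ and $\mu$ are $m$-integrable near $\ell$, and $S'(\ell+)=\infty$.

The controlled process is $dX^D_t=\mu(X_t^D)\,dt+\sigma(X_t^D)\,dW_t-dD_t$, where $D$ is adapted and non-decreasing. In problem (B), $D$ may increase only at the Poisson times. For $\gamma>0$ and $r>r_0$, one minimizes
$$\mathbb E_x\int_0^\infty e^{-rt}\big(\pi(X_t^D)\,dt+\gamma\,dD_t\big).$$
We let $r=0$ stand for the long-run average criterion, in which case we take $\lambda>r_0$. The policy with threshold $y$ removes any excess over $y$ whenever acting is allowed.

Put $\theta_r=\pi+\gamma(\mu-r\,\mathrm{id})$, and define
$$E_p^-f(x)=\frac{1}{\Psi_p(x)}\int_\ell^x f\psi_p\,dm,\qquad E_p^+f(x)=\frac{1}{\Phi_p(x)}\int_x^u f\varphi_p\,dm,$$
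$$M_p^-=\frac{\psi_p}{S'\Psi_p}=\frac{p\psi_p}{\psi_p'},\qquad M_p^+=\frac{\varphi_p}{S'\Phi_p}=-\frac{p\varphi_p}{\varphi_p'} .$$
Under Assumption 2 we also set $\psi_0=1$, $\Psi_0=m(\ell,\cdot)$ and $M_0^-=1/(S'\Psi_0)$. Then $E_0^-\mu=M_0^-$, because $\mu m'=(1/S')'$.

The usual shape condition is the following.

**(S)** The function $\theta_r$ is strictly decreasing to the left of some state and strictly increasing to its right.

**Theorem 2** (Optimal thresholds, [14, Theorems 1–4]; see also [2, 12, 13]). *Let $I=\mathbb R_+$, let Assumption 1 and (S) hold, let $\pi$ be non-negative and non-decreasing, and let $\theta_r(x)\to\infty$ as $x\to\infty$. If $r=0$, let Assumption 2 hold as well, and let $\pi(x)\ge C(x^\alpha-1)$ for some $C,\alpha>0$. Then the optimal threshold of problem (B) is characterized by*
$$E_r^-\theta_r(y)=E_{r+\lambda}^+\theta_r(y),\tag{5}$$
*and that of problem (A) by*
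$$E_r^-\theta_r(y)=\theta_r(y).\tag{6}$$
*For $r=0$, the value of either problem is $\beta=E_0^-\theta_0(y)$, evaluated at its threshold.*

These are the equations of [14], rewritten by means of (2). Our proofs use only the equations. In any model, we therefore call a solution of (5) a *threshold* and a solution of (6) a *singular threshold*. For $r=0$ we call $E_0^-\theta_0(y)$ the *value*.

Differentiation in the state gives
$$(E_p^\pm f)'=\pm\frac{2M_p^\pm}{\sigma^2}\,(E_p^\pm f-f).\tag{7}$$
Under (S), the function $\theta_r$ exceeds $\theta_r(y)$ on at least one whole side of any state $y$. At a threshold we thus have
$$E_r^-\theta_r(y)=E_{r+\lambda}^+\theta_r(y)>\theta_r(y).\tag{8}$$
By (7), the function $E^+_{r+\lambda}\theta_r-E_r^-\theta_r$ then has a positive derivative at each of its zeros. Hence (S) allows at most one threshold.

We call a family of thresholds on an open set of parameters *price-sensitive* if it is $C^1$ and its derivative in $\gamma$ does not vanish. By the implicit function theorem this holds, for instance, for the Ornstein–Uhlenbeck process with quadratic cost.

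## 4. Main results

All models in this section satisfy Assumption 1. When two models are compared, $r_0$ is the larger of their two constants. For $p>r_0$ define
$$A_p=\pi-E_p^-\pi,\qquad B_p=E_p^+\pi-\pi,\qquad G_p=E_p^+\mathrm{id}-\mathrm{id}>0 .$$
By Fubini's theorem,
$$f(x)-E_p^-f(x)=\int_\ell^x f'(z)\frac{\Psi_p(z)}{\Psi_p(x)}\,dz,\qquad E_p^+f(x)-f(x)=\int_x^u f'(z)\frac{\Phi_p(z)}{\Phi_p(x)}\,dz\tag{9}$$
whenever the integral converges absolutely. It does so for $f=\pi$ and $f=\mathrm{id}$.

**Lemma 1.** *Fix $x\in I$, and let $f$ be continuous and in $\mathcal L_1^p$ for all $p>r_0$. Then $E_p^\pm f(x)$ and $M_p^\pm(x)$ are real analytic in $p>r_0$, and*
$$E_p^\pm(\mu-p\,\mathrm{id})(x)=-px\mp M_p^\pm(x).\tag{10}$$
*As $p\to\infty$, we have $E_p^\pm f(x)\to f(x)$ and*
$$M_p^\pm=\sigma\sqrt{p/2}\mp\Big(\frac\mu2-\frac{\sigma\sigma'}4\Big)+o(1).\tag{11}$$
*If $f$ is differentiable at $x$, then moreover*
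$$\sqrt{2p}\,\big(E_p^\pm f(x)-f(x)\big)\to\pm\sigma(x)f'(x).\tag{12}$$

*Proof.* By reflection it suffices to treat $E_p^-$ and $M_p^-$. By (1), the integral $\int_\ell^x f\psi_p\,dm/\psi_p(x)$ is a Laplace transform in $p$ that converges absolutely for $p>r_0$. For $f=1$ it equals $1/(S'M_p^-)$. This proves analyticity.

Formulas (2) and (3) give $E_p^-f=pR_pf-M_p^-(R_pf)'$. Linear growth gives $\mathbb E_xX_t=x+\int_0^t\mathbb E_x\mu(X_s)\,ds$, and hence $R_p(p\,\mathrm{id}-\mu)=\mathrm{id}$. This proves (10).

Use the coordinate $\xi=\int dx/\sigma$. The function $w=\sigma\psi_p'/\psi_p>0$ satisfies
$$\frac{dw}{d\xi}=2p-2\nu w-w^2,\qquad \nu=\frac\mu\sigma-\frac{\sigma'}2 .$$
For constant $\nu$, put $k=\sqrt{2p+\nu^2}$. Then $w+\nu$ is $k$, $k\tanh(k\xi+c)$ or $k\coth(k\xi+c)$. So a non-negative solution on an interval of fixed length ends at $\sqrt{2p}-\nu+o(1)$, uniformly in its initial value.

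In general $\nu$ is continuous. Compare $w$ with the solutions for the largest and smallest values of $\nu$ on a short interval ending at $x$, and then shrink the interval. This gives $w=\sqrt{2p}-\nu+o(1)$ locally uniformly. Since $M_p^-=p\sigma/w$, we obtain (11).

It also follows that
$$\psi_p\big(x-t/\sqrt{2p}\big)/\psi_p(x)\to e^{-t/\sigma(x)}.$$
For a small fixed $\delta>0$ and large $p$, this ratio is at most $e^{-ct}$ on $0\le t\le\delta\sqrt{2p}$, with $c>0$. Fix $p_1>r_0$. For $z\le x-\delta$ and large $p$, formula (1) gives
$$\frac{\psi_p(z)}{\psi_p(x)}\le e^{-c\delta\sqrt{2p}}\,\frac{\psi_{p_1}(z)}{\psi_{p_1}(x-\delta)},$$
so these states contribute an exponentially small amount to $E_p^-f(x)$. Both limits for $E_p^-f(x)$ now follow by dominated convergence. ∎

By (10), the conditions (5) and (6) read respectively
$$A_r+B_{r+\lambda}=\gamma\,\big(M_r^-+M_{r+\lambda}^+-\lambda G_{r+\lambda}\big),\tag{13}$$
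$$E_r^-\pi+\gamma M_r^-=\pi+\gamma\mu .\tag{14}$$

The next lemma says that the averages at one state determine the averaged function. Its use of the Phragmén–Lindelöf principle is familiar from inverse spectral theory, see [3].

**Lemma 2.** *Let $f$ be continuous on $[y,u)$. Suppose that for all large $p$ the average $E_p^+f(y)$ converges absolutely and equals $f(y)$. Then $f$ is constant. The same holds for $E_p^-$ on $(\ell,y]$.*

*Proof.* Let $g=f-f(y)$ on $[y,u)$ and $g=0$ below $y$. By (3), there is $p_1$ such that for $p\ge p_1$ we have $g\in\mathcal L_1^p$ and $R_pg=0$ on $(\ell,y]$. Therefore $v=R_pg$ solves
$$v(x)=\int_y^x\big(S(x)-S(z)\big)\big(pv(z)-g(z)\big)\,dm(z),\qquad x\ge y.$$
Fix $x>y$. The $n$th term of the Picard series for this equation is bounded by $C(C|p|)^n/(2n)!$. So $p\mapsto R_pg(x)$ extends to an entire function of order at most $1/2$.

As a Laplace transform, this function is bounded on $\operatorname{Re}p\ge p_1$ and tends to zero as $p\to+\infty$. An entire function of order less than one that is bounded on a line is constant. Hence $R_pg\equiv0$, and $g=(p-\mathcal A)R_pg=0$. The second claim follows by reflection. ∎

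We now describe the transformations that thresholds cannot detect. Call $\tilde{\mathcal M}$ a *transform of $\mathcal M$ at $y$* if there are a function
$$h(x)=\kappa+\eta\,m(y,x),\qquad \kappa>0,\ \eta\in\mathbb R,$$
which is positive on $I$, and an increasing $C^1$-diffeomorphism $T:I\to\tilde I$, with the following two properties. First, for a suitable normalization of $\tilde S'$,
$$(\tilde S\circ T)'=h^2S',\qquad(\tilde m\circ T)'=\frac{m'}{h^2},\qquad(\tilde\pi\circ T)'=h\,\pi'\tag{15}$$
on $I$. Second, $T'=h$ on $[y,u)$.

On $[y,u)$ the coefficients of a transform are then
$$\tilde\sigma\circ T=h\sigma,\qquad\tilde\mu\circ T=h\mu-\frac{\eta}{S'},\qquad\tilde\pi'\circ T=\pi' .\tag{16}$$
The function $m=m(y,\cdot)$ undergoes the Möbius transformation $m\mapsto m/(\kappa^2+\kappa\eta m)$. The first two relations in (15) describe a Doob transform of the dual diffusion, in which scale and speed are interchanged. Compositions of these two operations are also used in [11].

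If $h\equiv1$ and $T(y)=y$, we speak of a *relabelling below $y$*. In that case $\tilde X$ has the law of $T(X)$, the difference $\tilde\pi\circ T-\pi$ is constant, and $T$ is the identity on $[y,u)$.

**Lemma 3.** *Let $y\in I$, $\tilde y\in\tilde I$, $\kappa>0$, $\eta\in\mathbb R$ and $h=\kappa+\eta\,m(y,\cdot)$. Normalize $\tilde S'(\tilde y)=\kappa S'(y)$. Evaluate the functionals of $\mathcal M$ at $y$ and those of $\tilde{\mathcal M}$ at $\tilde y$.*

*(a) The identities*
$$\tilde M_p^+=\kappa M_p^++\eta/S'(y),\qquad\tilde B_p=\kappa B_p\qquad(p>r_0)$$
*hold if and only if $h>0$ on $[y,u)$ and some increasing $C^1$-diffeomorphism $T:[y,u)\to[\tilde y,\tilde u)$ satisfies (15). In that case, $\tilde G_p=\kappa G_p$ for all $p>r_0$ if and only if $T'=h$.*

*(b) The identities*
$$\tilde M_p^-=\kappa M_p^--\eta/S'(y),\qquad\tilde A_p=\kappa A_p\qquad(p>r_0)$$
*hold if and only if $h>0$ on $(\ell,y]$ and some increasing $C^1$-diffeomorphism $T:(\ell,y]\to(\tilde\ell,\tilde y]$ satisfies (15).*

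*Proof.* We prove (a); part (b) is its mirror image. Suppose first that $h>0$ on $[y,u)$. Consider the string $d\bar S=h^2dS$, $d\bar m=h^{-2}dm$, and put $v=h\varphi_p+\eta\Phi_p$. Then
$$v'=h\varphi_p',\qquad\frac{dv}{d\bar S}=-\frac{p\Phi_p}{h},\qquad\frac{d}{d\bar m}\frac{dv}{d\bar S}=pv .\tag{17}$$
For $y<z<x$ we have $m(y,x)\varphi_p(x)\le m(y,z)\varphi_p(x)+\Phi_p(z)$. Letting $x\to u$ and then $z\to u$ shows that $v(u-)=0$.

By (4), the strings $(\bar S,\bar m)$ and $(\tilde S,\tilde m)$ have the characteristic functions
$$\frac{\kappa^2S'(y)M_p^++\kappa\eta}{p}\qquad\text{and}\qquad\frac{\kappa S'(y)\tilde M_p^+}{p}.$$
By Theorem 1, the identity for $\tilde M_p^+$ is therefore equivalent to the existence of a map $T$ satisfying the first two relations in (15).

Next we show that the identity for $\tilde M_p^+$ forces $h>0$ on $[y,u)$. This is clear if $\eta\ge0$. If $\eta<0$, interchange the two models, which replaces $(\kappa,\eta)$ by $(1/\kappa,-\eta)$. The function $\tilde h=1/\kappa-\eta\,\tilde m(\tilde y,\cdot)$ is positive on $[\tilde y,\tilde u)$. The previous step gives a diffeomorphism $\tilde T:[\tilde y,\tilde u)\to[y,u)$ with
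$$m\big(y,\tilde T(z)\big)=\int_{\tilde y}^z\frac{d\tilde m}{\tilde h^2}=\frac1\eta\Big(\frac1{\tilde h(z)}-\kappa\Big).$$
Thus $h\circ\tilde T=1/\tilde h>0$.

Finally, let $T$ satisfy the first two relations in (15). Then $\tilde\varphi_p\circ T$ is a multiple of $v$. By (2) and (17), $\tilde\Phi_p\circ T$ is a multiple of $\Phi_p/h$. Changing variables in (9) gives
$$\tilde B_p-\kappa B_p=\kappa\int_y^u\Big(\frac{(\tilde\pi\circ T)'}{h}-\pi'\Big)\frac{\Phi_p}{\Phi_p(y)}\,dz,\qquad
\tilde G_p-\kappa G_p=\kappa\int_y^u\Big(\frac{T'}{h}-1\Big)\frac{\Phi_p}{\Phi_p(y)}\,dz,$$
and both integrals converge absolutely. Apply (9) and Lemma 2 to a primitive of each bracket. It follows that each integral vanishes for all $p>r_0$ if and only if its bracket vanishes identically. ∎

**Proposition 1** (The information in one state).

*(a) Let $y\in I\cap\tilde I$, and suppose that $\pi$ is not affine on $[y,u)$. Suppose that for every $(r,\lambda)$ in a non-empty open subset of $(r_0,\infty)\times(0,\infty)$ there is a price at which $y$ is a threshold of both $\mathcal M$ and $\tilde{\mathcal M}$. Then $\tilde{\mathcal M}$ is a transform of $\mathcal M$ at $y$, with $T(y)=y$.*

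*(b) Conversely, let $\tilde{\mathcal M}$ be any transform of $\mathcal M$ at $y$. For all $\gamma>0$, $r>r_0$ and $\lambda>0$, a state $x\ge y$ is a threshold of $\mathcal M$ if and only if $T(x)$ is a threshold of $\tilde{\mathcal M}$.*

*Proof.* For (b), apply Lemma 3 at the points $x$ and $T(x)$, with $h(x)$ in place of $\kappa$. The two terms $\pm\eta/S'(x)$ cancel. So each side of (13) for $\tilde{\mathcal M}$ at $T(x)$ is $h(x)$ times the corresponding side for $\mathcal M$ at $x$.

For (a), evaluate all functionals at $y$, and put
$$\kappa=\frac{\tilde\sigma(y)}{\sigma(y)},\qquad P_p=M_p^--\mu(y),\qquad C_q=\mu(y)+M_q^+-qG_q .$$
By (10), $C_q=\mu(y)-E_q^+\mu(y)$. With $p=r$ and $q=r+\lambda$, equation (13) reads $A_p+B_q=\gamma(P_p+C_q+pG_q)$. Eliminating the price gives
$$(A_p+B_q)(\tilde P_p+\tilde C_q+p\tilde G_q)=(\tilde A_p+\tilde B_q)(P_p+C_q+pG_q)\tag{18}$$
on an open set. By analyticity, (18) holds for all $p,q>r_0$. This includes the region $q<p$, which corresponds to negative Poisson rates.

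Let $s=\sigma(y)\sqrt{p/2}$. By Lemma 1, the functions $B_q,C_q,G_q$ and their counterparts tend to zero as $q\to\infty$. As $p\to\infty$,
$$\frac{P_p}{s}\to1,\qquad\frac{\tilde P_p}{s}\to\kappa,\qquad\frac{pA_p}{s}\to\pi'(y),\qquad\frac{p\tilde A_p}{s}\to\kappa\tilde\pi'(y).\tag{19}$$

*Step 1: the functions $B$ and $G$.* First let $q\to\infty$ in (18). Then, keeping $q$ fixed, divide (18) by $p$ and let $p\to\infty$. The two limits give
$$A_p\tilde P_p=\tilde A_pP_p,\qquad B_q\tilde G_q=\tilde B_qG_q .\tag{20}$$
The first identity and (19) show that $\tilde\pi'(y)=\pi'(y)$. Call this number $a$.

Use (20) to cancel the corresponding terms in (18), divide by $s$, and let $p\to\infty$. We obtain
$$a\tilde G_q+\kappa B_q=\kappa aG_q+\tilde B_q .$$
Multiplying by $G_q$ and using (20) again gives
$$(\tilde G_q-\kappa G_q)(B_q-aG_q)=0 .$$
Since $\pi$ is not affine on $[y,u)$, Lemma 2 shows that neither $B_q-aG_q$ nor $B_q$ vanishes identically. By analyticity $\tilde G=\kappa G$, and then $\tilde B=\kappa B$ by (20).

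*Step 2: the remaining functions.* Write $\Delta A=\tilde A-\kappa A$, and define $\Delta P$ and $\Delta C$ in the same way. By Step 1, equation (18) reduces to
$$(A_p+B_q)(\Delta P_p+\Delta C_q)=\Delta A_p\,(P_p+C_q+pG_q).$$
For large $p$, (20) gives $\Delta A_p=A_p\,\Delta P_p/P_p$. Hence
$$(A_p+B_q)\,\Delta C_q+\Delta P_p\Big[B_q-\frac{A_p}{P_p}(C_q+pG_q)\Big]=0 .\tag{21}$$
As $p\to\infty$, the square bracket tends to $B_q-aG_q$.

Since $\tilde G=\kappa G$, we have
$$\Delta P_p+\Delta C_p=(\tilde M_p^-+\tilde M_p^+)-\kappa(M_p^-+M_p^+).$$
The right side tends to zero, because the constant terms in (11) cancel in each sum. As $\Delta C_p\to0$, it follows that $\Delta P_p\to0$.

Letting $p\to\infty$ in (21) now gives $B_q\,\Delta C_q=0$, so $\Delta C\equiv0$ by analyticity. Choose $q$ with $B_q\ne aG_q$. Then (21) gives $\Delta P_p=0$, and hence $\Delta A_p=0$, for all large $p$. By analyticity these identities hold for all $p>r_0$.

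*Step 3: the model.* Put $\eta=S'(y)\big(\kappa\mu(y)-\tilde\mu(y)\big)$. We have shown that
$$\tilde M^\pm=\kappa M^\pm\pm\eta/S'(y),\qquad(\tilde A,\tilde B,\tilde G)=\kappa\,(A,B,G).$$
Lemma 3, with $\tilde y=y$, shows that $h>0$ on $I$ and provides $T$ on each side of $y$, with $T'=h$ above $y$. By (15), both pieces have derivative $\kappa$ at $y$. They therefore join to the required diffeomorphism. ∎

**Remark 1.** Some condition on the cost is necessary. If $\pi(x)=x$ and $\mu(x)=-x$, then (5) holds exactly when $\gamma(1+r)=1$, whatever the volatility.

**Proposition 2** (Three states identify the model). *Assume the hypotheses of Proposition 1(a), and let $y<y_1<y_2$. For $i=1,2$, suppose that there is one parameter triple, with $r>r_0$, at which $y_i$ is a threshold of $\mathcal M$ and the only threshold of $\tilde{\mathcal M}$. Then $\tilde{\mathcal M}$ is a relabelling of $\mathcal M$ below $y$. In particular, $\tilde u=u$ and*
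$$\tilde\mu=\mu,\qquad\tilde\sigma=\sigma,\qquad\tilde\pi'=\pi'\qquad\text{on }[y,u).$$

*Proof.* By Proposition 1, $\tilde{\mathcal M}$ is a transform of $\mathcal M$, and $T(y_i)$ is a threshold of $\tilde{\mathcal M}$ at the $i$th triple. Hence $T$ fixes $y$, $y_1$ and $y_2$. By Rolle's theorem, $h=T'$ equals $1$ at two distinct points. Since $m(y,\cdot)$ is strictly increasing, $\eta=0$ and $\kappa=1$. ∎

**Remark 2.** Suppose that two models satisfy (S) and share a price-sensitive family of thresholds on an open set of triples $(\gamma,r,\lambda)$ with $r>r_0$. By the implicit function theorem, Proposition 2 applies at every value $y$ of the family above which $\pi$ is not affine. The conclusion cannot be strengthened using thresholds in $[y,u)$, since by Proposition 1(b) a relabelling below $y$ changes none of them.

We turn to the two limits in the diagram of [14].

**Proposition 3** (Reversing the limits). *Let both models satisfy Assumptions 1 and 2.*

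*(a) Suppose that on a non-empty open set of pairs $(\gamma,\lambda)$ the two ergodic constrained problems share a price-sensitive family of thresholds and have the same values. Suppose that $\mathcal M$ satisfies (S) there, and let $y$ be one of these thresholds. Then $\tilde u=u$ and $(\tilde\mu,\tilde\sigma,\tilde\pi)=(\mu,\sigma,\pi)$ on $[y,u)$.*

*(b) Suppose in addition that on an open set of pairs $(\gamma,r)$ with $r>r_0$ the models share a price-sensitive family of singular thresholds, one of which exceeds $y$. Then $\tilde{\mathcal M}$ is a relabelling of $\mathcal M$ below $y$. Consequently the discounted constrained problems have the same thresholds in $[y,u)$ for all $\gamma>0$, $r>r_0$ and $\lambda>0$.*

*Proof.* Call a quantity *common* if it is the same in both models.

(a) Let $y$ be the threshold at $(\gamma_0,\lambda_0)$. For $(x,\lambda)$ in a rectangle around $(y,\lambda_0)$, the state $x$ is a threshold of both models at a price $\gamma(x,\lambda)$. This function is $C^1$, and $\gamma_x\ne0$.

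For fixed $x$, the price is not constant in $\lambda$. Otherwise (5) would hold at one price for all $\lambda>r_0$, by analyticity, and letting $\lambda\to\infty$ would contradict (8). The value $E_0^-\pi+\gamma M_0^-$ is thus common at two different prices. So $Q:=E_0^-\pi$ and $M_0^-$ are both common near $y$.

Fix $\lambda$ near $\lambda_0$, and put
$$U=\Psi_0\varphi_\lambda+\Phi_\lambda>0,\qquad\Omega_f=\Phi_\lambda\,(E_\lambda^+f-E_0^-f).$$
Differentiation gives $U'=\Psi_0\varphi_\lambda'$ and $\Omega_f'=-(E_0^-f)'\,U$. Equation (5) says that $\Omega_\pi+\gamma\Omega_\mu=0$. Differentiating it in $x$ and recalling that $E_0^-\mu=M_0^-$, we obtain
$$\gamma_x\,\Omega_\mu=\big(Q'+\gamma\,(M_0^-)'\big)\,U .$$
The bracket is non-zero by (7) and (8). So $K:=\Omega_\mu/U$ is a common, non-vanishing $C^1$ function. Therefore
$$\frac{U'}{U}=\frac{\Omega_\mu'}{\Omega_\mu}-\frac{K'}{K}=-\frac{(M_0^-)'+K'}{K}$$
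is common as well.

The definitions and (5) give
$$M_\lambda^+=-\frac{\lambda U}{U'}-M_0^-,\qquad E_\lambda^+\mu=M_0^-+K\Big(1+\frac{M_\lambda^+}{M_0^-}\Big),\qquad E_\lambda^+\pi=Q-\gamma\,(E_\lambda^+\mu-M_0^-).$$
Hence these three quantities are common, and so is $G_\lambda$ by (10). By analyticity, this holds at $y$ for every $\lambda>r_0$. Letting $\lambda\to\infty$ gives $\tilde\pi(y)=\pi(y)$, so $B_\lambda(y)$ is common too. Lemma 3(a), with $\kappa=1$ and $\eta=0$, proves the claim.

(b) Let $z>y$ be the singular threshold at $(\gamma_1,r_1)$. For $(x,r)$ near $(z,r_1)$, equation (14) holds in both models at a price $\gamma(x,r)$ with $\gamma_x\ne0$. Its right side is common by (a), and hence so is its left side.

At a fixed price, the left side equals $E_r^-\theta_r+\gamma rx$. By (6) and (7), $(E_r^-\theta_r)'$ vanishes at a singular threshold. The total derivative of the left side in $x$ is therefore
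$$\gamma r+\gamma_xM_r^- .$$
It follows that $M_r^-$ is common, and then so is $A_r$. By analyticity, this holds at $z$ for all $r>r_0$.

Lemma 3(b), with $\kappa=1$ and $\eta=0$, together with (a), shows that $\tilde{\mathcal M}$ is a relabelling of $\mathcal M$ below $z$. Since $\tilde S'=S'$ on $[y,z]$, the map $T$ is the identity there as well. The last claim follows from Proposition 1(b). ∎

**Remark 3.** Neither limit suffices alone. Fix $y<z$, and add a non-zero function $g\in C^2$ with compact support to $\pi$.

- If $g$ is supported in $(z,u)$, the singular thresholds in $(\ell,z]$ do not change.
- If $g$ is supported in $(\ell,y)$ and $\int g\,dm=0$, the ergodic thresholds in $[y,u)$ and their values do not change.

In both cases the right side of (13) at $y$ is unchanged. By Lemmas 1 and 2, the left side changes for all $(r,\lambda)$ in a dense open set. For these rates, a price that made $y$ a threshold no longer does so. If the drift is affine and the cost is uniformly convex, a small such perturbation also preserves (S).

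## 5. Illustration

### 5.1. Brownian motion with drift

Let $dX_t=\mu\,dt+dW_t$ on $\mathbb R$, with $\mu>0$ and $\pi(x)=x^2$. Put $\alpha_p^\pm=\mu\pm\sqrt{\mu^2+2p}$. The threshold computed in [14] is
$$y^*=\frac{r\gamma}{2}+\frac1{\alpha_r^+}+\frac1{\alpha_{r+\lambda}^-}.$$
By Remark 2, this formula characterizes the model. Suppose that a model satisfying Assumption 1 and (S) has these thresholds on some open set of parameters. Then, above any of these thresholds, it has constant drift $\mu$, unit volatility, and cost $x^2$ plus a constant.

### 5.2. Geometric Brownian motion

Let $dX_t=X_t\,dt+X_t\,dW_t$ on $\mathbb R_+$, with $\pi(x)=x^2$. Here $S'(x)=x^{-2}$, $m'(x)=2$ and $r_0=3$. With $a_p=(\sqrt{1+8p}-1)/2$, the fundamental solutions are $\psi_p(x)=x^{a_p}$ and $\varphi_p(x)=x^{-1-a_p}$. Solving (5) gives
$$y^*=\frac{\gamma\,(a_r-1)(a_r+3)}{4}\cdot\frac{a_{r+\lambda}-2}{a_{r+\lambda}-1}.$$

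Fix two states $0<y_0<y_1$ and a number $0<\varepsilon<1/(y_0+y_1)$. Let
$$T(x)=x+\varepsilon(x-y_0)(x-y_1).$$
Then $h=T'$ is positive and affine in $m$, with $\eta=\varepsilon$. Using (16) on all of $\mathbb R_+$ defines a model on $\tilde I=(\varepsilon y_0y_1,\infty)$ with
$$\tilde\mu(z)=z-\varepsilon y_0y_1,\qquad\tilde\sigma(T(x))=xT'(x),\qquad\tilde\pi(T(x))=\int_0^x2s\,T'(s)\,ds .$$

We check that Theorem 2 applies to this model after a translation. Put $Y=\tilde X-\varepsilon y_0y_1$. Its drift is $Y$, and its volatility lies between $Y$ and $2Y$. Thus $\log Y$ has bounded coefficients, and both boundaries are natural. Itô's formula gives $\mathbb E\,Y_t^{3/2}\le e^{3t}Y_0^{3/2}$. Since $\tilde\pi(z)$ grows like $z^{3/2}$, Assumption 1 holds with $r_0=3$. The cost is non-negative and increasing. Finally,
$$\tilde\theta_r'(z)=2T^{-1}(z)-\gamma(r-1),$$
so (S) holds and $\tilde\theta_r\to\infty$.

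The new model is a transform of the old one at every state. By Proposition 1(b) and Theorem 2, its optimal threshold is $T(y^*)$ for all $\gamma>0$, $r>3$ and $\lambda>0$. Since $T$ fixes $y_0$ and $y_1$, each of these two states is optimal for exactly the same parameter triples in both models. Yet the two drifts differ at every common state. Hence the three states in Proposition 2 cannot be reduced to two.

## References

[1] Alfonsi, A. and Jourdain, B., Exact volatility calibration based on a Dupire-type call-put duality for perpetual American options, *NoDEA Nonlinear Differential Equations Appl.* 16, 523–554, 2009.

[2] Alvarez, L. H. R., Singular stochastic control, linear diffusions, and optimal stopping: a class of solvable problems, *SIAM J. Control Optim.* 39, 1697–1710, 2001.

[3] Bennewitz, C., A proof of the local Borg–Marchenko theorem, *Comm. Math. Phys.* 218, 131–132, 2001.

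[4] Borodin, A. N. and Salminen, P., *Handbook of Brownian Motion – Facts and Formulae*, 2nd edition, Birkhäuser, 2002.

[5] Cao, H., Cohen, S. N. and Szpruch, Ł., Identifiability in inverse reinforcement learning, *Advances in Neural Information Processing Systems* 34, 2021.

[6] Ekström, E. and Hobson, D., Recovering a time-homogeneous stock price process from perpetual option prices, *Ann. Appl. Probab.* 21, 2011; arXiv:0903.4833.

[7] Hobson, D. and Klimmek, M., Constructing time-homogeneous generalised diffusions consistent with optimal stopping values, *Stochastics* 83, 2011; arXiv:1005.0160.

[8] Klimmek, M., Parameter dependent optimal thresholds, indifference levels and inverse optimal stopping problems, *J. Appl. Probab.* 51, 2014; arXiv:1302.2769.

[9] Kotani, S. and Watanabe, S., Krein's spectral theory of strings and generalized diffusion processes, in *Functional Analysis in Markov Processes*, Lecture Notes in Math. 923, 235–259, Springer, 1982.

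[10] Kruse, T. and Strack, P., An inverse optimal stopping problem for diffusion processes, *Math. Oper. Res.* 44, 2019; arXiv:1406.0209.

[11] Kuznetsov, A. and Yuan, M., Darboux transformation of diffusion processes, arXiv:2405.11051, 2024.

[12] Lempa, J., Bounded variation control of Itô diffusions with exogenously restricted intervention times, *Adv. Appl. Probab.* 46, 102–120, 2014.

[13] Lempa, J. and Saarinen, H., Ergodic control of diffusions with random intervention times, arXiv:1909.05047, 2019.

[14] Lempa, J. and Saarinen, H., On asymptotic relations between singular and constrained control problems of one-dimensional diffusions, arXiv:1909.06115, 2019.

[15] Newton, T. and Vega Coso, J. A., Exit-pair rigidity, neutral restart laws, and inverse reconstruction in one dimension, arXiv:2611.27853, 2026.
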